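\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}

\title{Estimating the memory of the elephant random walk\\
without knowing how it recalls its past}
\author{Claude}
\date{Autonomous unpublished manuscript}

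\begin{document}
\maketitle

\begin{abstract}
The elephant random walk repeats a recalled step with probability $p$ and reverses it
otherwise. The available inference on $p$ assumes that the recalled time is uniform. We let
the relative recalled time have an arbitrary unknown density in $L^r$, $r>2$, with no
smoothness assumption. From a single trajectory, we construct a strongly consistent
estimator such that $\sqrt{\log n}\,(\wh p_n-p)$ converges in law to $\cN(0,(1-p)^2)$. This
limit is the same for every recall density and in the diffusive, critical and superdiffusive
regimes, and the convergence is uniform across the phase transition. A local asymptotic
normality theorem shows that neither the rate nor the variance can be improved. In
particular, the polynomial rate of the classical superdiffusive walk is lost under
arbitrarily small smooth uncertainty about the recall. Our method also recovers the recall
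law and estimates its moments efficiently. The proofs combine a minimum variance identity,
a Volterra equation in logarithmic time and self-normalized martingales.
\end{abstract}

\noindent\textbf{MSC:} primary 62M09; secondary 60G50; 60G42; 62G20

\noindent\textbf{Keywords:} Elephant random walk; Unknown recall law; Semiparametric
efficiency; Local asymptotic normality

\section{Introduction}

The elephant random walk (ERW) of Sch\"utz and Trimper \cite{ST} is a walk on the integers
whose steps are copied, up to a sign, from its own history. Its memory has two ingredients:
which step is recalled, and how faithfully it is reproduced. We describe them by a
probability density $m$ on $(0,1)$ and a number $0<p<1$. The first step $X_1$ equals $1$
with probability $q\in[0,1]$, and $-1$ otherwise. Let $(U_n)$ be independent variables with
density $m$. For $n\ge1$, independently of everything else,
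\begin{equation}\label{MODEL}
X_{n+1}=\begin{cases}
+X_{\lceil nU_n\rceil}&\text{with probability }p,\\
-X_{\lceil nU_n\rceil}&\text{with probability }1-p.
\end{cases}
\end{equation}
The position is $S_n=X_1+\dots+X_n$, with $S_0=0$. The recalled times are not observed. This
sampling rule is that of the scaled attachment trees of \cite{DFF}. We write $a=2p-1$
throughout.

The classical ERW corresponds to $m=1$. Its position is of order $\sqrt n$ if $p<3/4$, of
order $\sqrt{n\log n}$ if $p=3/4$, and of order $n^{2p-1}$ if $p>3/4$, see
\cite{BB,Bercu,CGS}. These are the diffusive, critical and superdiffusive regimes. The
transition moves when the recall is changed, as shown by Laulin \cite{Laulin} for smooth
amnesia and by Hu and Xue \cite{HX} for a recent window. In a framework containing the
densities considered here, Wang and Yang \cite{WY} proved that $S_n/\sqrt n$ is tight if and
only if
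\begin{equation}\label{DELTA}
\Delta(z)=1-a\int_0^1u^{z-1/2}m(u)\,du
\end{equation}
has no zero with $\re z\ge0$. Thus the regime depends on both $p$ and $m$, and non-real
zeros can destroy diffusivity even when $p<1/2$.

The estimation of $p$ from one trajectory was initiated by Bercu and Laulin \cite{BL}, under
the assumption $m=1$. Their quasi-maximum likelihood estimator $\check p_n$ is strongly
consistent. If $p<3/4$, it satisfies
\begin{equation}\label{BLCLT}
\sqrt{\log n}\,(\check p_n-p)\liml\cN\Big(0,\frac{3-4p}{4}\Big).
\end{equation}
If $p>3/4$, it is asymptotically mixed normal at the polynomial rate $n^{2p-3/2}$. No limit
law for it is obtained in \cite{BL} at $p=3/4$.

An observer has no direct way to check that the recall is uniform. We therefore ask whether
$p$ can be estimated when $m$ is unknown, how accurately, and whether $m$ can be recovered
as well. We fix $2<r<\infty$ and work on
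\[
\cP=\big\{(p,m):\ 0<p<1,\ m\text{ is a probability density in }L^r(0,1)\big\},
\]
with the topology of $\dR\times L^r$. All bounded densities are allowed. Put
$A_0(x)=S_{\lfloor x\rfloor}/x$. Our estimator is
\begin{equation}\label{PHAT}
\wh p_n=1-\frac12\sqrt{\frac{\log n}{W_{n,0}}},
\end{equation}
where $W_{n,0}$ is the minimum, over all functions $g$, of
\[
\int_1^n\Big(A_0(x)+\int_0^1g(u)\big(A_0(x)-A_0(ux)\big)du\Big)^2dx
+\int_0^1g(u)^2e^{\sqrt{\log(1/u)}}\,du .
\]
It involves no bandwidth and no preliminary guess of the regime. We prove that, on the whole
of $\cP$,
\[
\sqrt{\log n}\,(\wh p_n-p)\liml\cN\big(0,(1-p)^2\big),
\]
and that this limit is optimal. Once $m$ is unknown, the phase transition of the walk leaves
no trace in the estimation of $p$.

We know of no earlier estimator of $p$ that allows an unknown recall law. The closest
statistical work concerns time series, since in logarithmic time the walk resembles an
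autoregression of infinite order. Nonparametric inference for stationary autoregressions and
delay equations is developed in \cite{Berk,Reiss}. Unit and explosive roots are treated in
\cite{LW,GK} for models with finitely many parameters. Here the kernel is nonparametric and
rough, the number and location of the unstable roots are unknown, and the observations are
binary.

Section~\ref{S-MV} presents the minimum variance principle behind \eqref{PHAT}, and
Section~\ref{S-MR} states the results. Appendix~A sets up the martingales and the Volterra
equation. Appendix~B contains the proofs of the theorems.

\section{Minimum variance estimation}\label{S-MV}

Let $\cF_n=\sigma(X_1,\dots,X_n)$, with $\cF_0$ trivial, and set
\[
d_k=\E[X_k\mid\cF_{k-1}],\qquad \eps_k=X_k-d_k .
\]
Then $|\eps_k|\le2$, $\E[\eps_k^2\mid\cF_{k-1}]=1-d_k^2$, and for $k\ge1$,
\begin{equation}\label{DRIFT}
d_{k+1}=a\int_0^1m(u)X_{\lceil ku\rceil}\,du .
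\end{equation}
The variance of $S_n$ depends heavily on $m$. Our starting point is that the variance of the
\emph{best weighted average} of the steps asymptotically does not. Suppose for a moment that
$0<q<1$, and let $s_k^2=\E[\eps_k^2]$. Up to an additive constant, any sum
$\sum_{k\le n}w_kX_k$ can be written as $\sum_{k\le n}v_k\eps_k$, and $v\mapsto w$ is a
triangular bijection. Since the recall probabilities add up to one,
\[
\sum_{k=1}^nw_k=v_1+(1-a)\sum_{k=2}^nv_k .
\]
The $\eps_k$ are orthogonal, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{BLUE}
\min_{w_1+\dots+w_n=1}\operatorname{Var}\Big(\sum_{k=1}^nw_kX_k\Big)
=\Big(\frac1{s_1^2}+(1-a)^2\sum_{k=2}^n\frac1{s_k^2}\Big)^{-1}.
\end{equation}
Lemma~\ref{L-DISC} below shows that $s_k\to1$. Hence \eqref{BLUE} is equivalent to
$1/(4(1-p)^2n)$ for every $m$ and in every regime.

With a single trajectory, we replace the variance by an integral over all scales
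$1\le x\le n$. Adding contrasts $A_0(x)-A_0(ux)$ to $A_0(x)$ produces averages whose weights
add up to approximately one. This suggests that $W_{n,0}$ is close to
$\log n/(4(1-p)^2)$, which explains \eqref{PHAT}. The idea of minimizing an empirical
variance under a linear constraint is due to Capon \cite{Capon}, and its population version
is Szeg\H o's extremal problem \cite{GS}. A related use of Szeg\H o's theory is the
nonparametric estimation of the innovation variance of a stationary series \cite{DJ}.

Other constraints give access to $m$. For each integer $j\ge0$ and $x>0$, let
\[
\theta_j=1-a\int_0^1u^jm(u)\,du,\qquad
A_j(x)=\frac1{x^{j+1}}\sum_{1\le k\le x}k^jX_k .
\]
Thus $\theta_0=2(1-p)$ and $1-|a|\le\theta_j\le2$. If $p\ne1/2$, the $j$-th moment of $m$ is
$(1-\theta_j)/(1-\theta_0)$. Let $\cG$ be the real Hilbert space with norm
\[
\|g\|^2=\int_0^1g(u)^2e^{\sqrt{\log(1/u)}}\,du .
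\]
By H\"older's inequality, $L^r$ is continuously embedded in $\cG$. For $n\ge2$, define
\begin{equation}\label{CRIT}
\Phi_{n,j}(g)=\int_1^n\Big(A_j(x)+\int_0^1g(u)\big(u^jA_j(x)-A_j(ux)\big)du\Big)^2dx+\|g\|^2
\end{equation}
and
\begin{equation}\label{THETAHAT}
W_{n,j}=\min_{g\in\cG}\Phi_{n,j}(g),\qquad
\wh\theta_{n,j}=\sqrt{\frac{\log n}{(2j+1)W_{n,j}}} .
\end{equation}
This is a ridge regression. The minimum is positive and is attained at the unique solution
of a linear equation. Note that $\wh p_n=1-\wh\theta_{n,0}/2$.

Finally, we estimate the recall law by a probability measure $\wh\mu_n$ on $[0,1]$ that
minimizes
\begin{equation}\label{MUHAT}
\mu\longmapsto\sum_{j\ge1}2^{-j}\min\Big(1,\Big|(1-\wh\theta_{n,0})\int u^j\,\mu(du)
-(1-\wh\theta_{n,j})\Big|\Big).
\end{equation}
A minimizer exists by weak compactness.

\section{Main results}\label{S-MR}

We begin by showing that one trajectory reveals the entire memory.

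\begin{theorem}\label{T-AS}
For every $(p,m)\in\cP$ and $j\ge0$, $\wh\theta_{n,j}$ converges almost surely to
$\theta_j$. In particular,
\[
\lim_{n\to\infty}\wh p_n=p\qquad\text{a.s.}
\]
If $p\ne1/2$, we also have
\[
\lim_{n\to\infty}\ \sup_{0\le y\le1}\Big|\wh\mu_n([0,y])-\int_0^ym(u)\,du\Big|=0
\qquad\text{a.s.}
\]
\end{theorem}

The exception is unavoidable, since for $p=1/2$ the law of the walk does not depend on $m$.

\subsection{Asymptotic normality in all regimes}

Fix $J\ge0$, and write $\theta=(\theta_0,\dots,\theta_J)$ and
$\wh\theta_n=(\wh\theta_{n,0},\dots,\wh\theta_{n,J})$. For $0\le i,j\le J$, let
\[
H_{ij}=\frac1{i+j+1},\qquad \Sigma_{ij}=\theta_i\theta_jH_{ij}.
\]
Thus $H$ is the Hilbert matrix. We say that a convergence is \emph{locally uniform} if it
still holds when $(p,m)$ varies with $n$ inside any compact subset of $\cP$.

\begin{theorem}\label{T-AN}
For every $(p,m)\in\cP$,
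\begin{equation}\label{ANP}
\sqrt{\log n}\ \frac{\wh p_n-p}{1-p}\liml\cN(0,1).
\end{equation}
More generally,
\begin{equation}\label{ANT}
\sqrt{\log n}\,\Big(\frac{\wh\theta_{n,j}}{\theta_j}-1\Big)_{0\le j\le J}\liml\cN(0,H).
\end{equation}
Both convergences are locally uniform.
\end{theorem}

Nothing is assumed about the zeros of $\Delta$. They may be complex or multiple, and they
may lie on the critical line or approach it at any speed.

\begin{remark}\label{R-ROB}
For fixed $(p,m)$, Theorems~\ref{T-AS} and~\ref{T-AN} remain true if the law of the time
recalled at step $n+1$ is only within total variation distance $O(n^{-1/2-\epsilon})$ of the
law of $\lceil nU_n\rceil$, for some $0<\epsilon<1/2$. This is checked after
Lemma~\ref{L-DISC}. It covers the amnesic walk of \cite{Laulin} with $\beta\ge0$, where
$m(u)=(\beta+1)u^\beta$, and the window model of \cite{HX}. In both cases the distance is
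$O(1/n)$.
\end{remark}

\subsection{Local asymptotic normality and efficiency}

Let $L_n(p,m)$ be the likelihood of $(X_1,\dots,X_n)$. By a \emph{loss} we mean a bounded
continuous function $\ell\ge0$ whose sublevel sets are convex and symmetric.

\begin{theorem}\label{T-LAN}
Let $(p,m)\in\cP$, with $p\ne1/2$ and $m$ bounded away from zero. For each
$h\in\dR^{J+1}$, there are parameters $(p_{n,h},m_{n,h})$ converging to $(p,m)$ in $\cP$
such that the corresponding vectors $\theta^{n,h}$ satisfy
\begin{equation}\label{LOCAL}
\lim_{n\to\infty}\sqrt{\log n}\,(\theta^{n,h}_j-\theta_j)=-\theta_j(Hh)_j
\end{equation}
and, under $(p,m)$,
\begin{equation}\label{LAN}
\log\frac{L_n(p_{n,h},m_{n,h})}{L_n(p,m)}
=\frac{h^\top M_n}{\sqrt{\log n}}-\frac12h^\top Hh+o_{\dP}(1),
\qquad \frac{M_n}{\sqrt{\log n}}\liml\cN(0,H).
\end{equation}
Here $(M_n)$ is a martingale that does not depend on $h$. Consequently, for every loss
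$\ell$ and every sequence of estimators $(\tau_n)$,
\begin{equation}\label{LAM}
\sup_{I\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\
\E_{p_{n,h},m_{n,h}}\Big[\ell\big(\sqrt{\log n}\,(\tau_n-\theta^{n,h})\big)\Big]
\ge\int\ell\,d\cN(0,\Sigma),
\end{equation}
and equality holds for $\tau_n=\wh\theta_n$. In particular, $(1-p)^2$ is the optimal
asymptotic variance for $p$. If $m=1$, the densities $m_{n,h}$ are smooth and converge to
$1$ in $C^k[0,1]$ for every $k$.
\end{theorem}

\begin{remark}
At the classical ERW, Theorem~\ref{T-LAN} gives the exact cost of not knowing the recall.
For $p<3/4$, the variance in \eqref{BLCLT} increases by
\[
(1-p)^2-\frac{3-4p}4=\Big(p-\frac12\Big)^2 .
\]
For $p>3/4$, the optimal rate falls from $n^{2p-3/2}$ to $\sqrt{\log n}$. Moreover, the
limit of $S_n/n^{2p-1}$ has no atom at zero \cite{GLR}, so the superdiffusive asymptotic
confidence interval of \cite{BL} lies within $O_{\dP}(n^{3/2-2p})$ of $p$. By contiguity,
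this stays true under $(p_{n,h},m_{n,h})$. For $J=0$ and $h\ne0$, its probability of
covering $p_{n,h}$ therefore tends to zero, although $m_{n,h}$ tends to $1$ with all its
derivatives.
\end{remark}

\subsection{Confidence intervals and statistical tests}

A single interval now serves all regimes, and the uniform recall assumption can be tested.
For $J\ge1$, let $\Lambda_n$ have coordinates
$(j+1)\wh\theta_{n,j}-j-\wh\theta_{n,0}$, $1\le j\le J$. Let $B$ be the matrix of the linear
part of the map $\wh\theta_n\mapsto\Lambda_n$, and let $\wh\Sigma_n$ be $\Sigma$ evaluated at
$\wh\theta_n$.

\begin{theorem}\label{T-CI}
Let $0<\alpha<1$, and let $t_\alpha$ satisfy $\dP(|\cN(0,1)|>t_\alpha)=\alpha$. Locally
uniformly on $\cP$,
\[
\lim_{n\to\infty}\dP\Big(|\wh p_n-p|\le\frac{(1-\wh p_n)\,t_\alpha}{\sqrt{\log n}}\Big)
=1-\alpha .
\]
Under the hypothesis $m=1$, for every $0<p<1$,
\[
(\log n)\,\Lambda_n^\top(B\wh\Sigma_nB^\top)^{-1}\Lambda_n\liml\chi^2(J).
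\]
This statistic tends to infinity almost surely if $p\ne1/2$ and one of the first $J$ moments
of $m$ differs from that of the uniform law.
\end{theorem}

\begin{remark}
Some restriction on the recall is necessary. Suppose that, from its third step on, the
elephant only recalls $X_1$ and $X_2$, with equal probabilities. On $\{X_1\ne X_2\}$ it then
performs a simple random walk, so $p$ cannot be estimated consistently. We do not know
whether our results extend to densities that lie in $L^r$ only for $r\le2$.
\end{remark}

\appendix
\section*{Appendix A. Martingales in logarithmic time}
\setcounter{section}{1}\setcounter{subsection}{0}
\setcounter{equation}{0}\setcounter{theorem}{0}

We fix a compact set $\cK\subset\cP$ and put $T=\log n$, with $n$ large. The positive
constants $C$, $c$ and $\delta$ depend only on $\cK$, $r$ and the indices $i,j$ under
consideration, and $C$ and $c$ may change from line to line. An event is called
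\emph{likely} if its probability is at least $1-CT^{-c}$ for all $(p,m)\in\cK$. We write
$O_1(y)$ for a random variable whose $L^1$ norm is at most $Cy$.

Functions of the logarithmic time $t$ vanish for $t<0$. We denote convolution by $*$, the
Laplace transform by $\wt F(z)=\int_0^\infty e^{-zt}F(t)\,dt$, and the scalar product and
norm of $L^2[0,T]$ by $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$. For a function $g$ on
$(0,1)$, let $g^\flat(s)=e^{-s/2}g(e^{-s})$. Then
\[
\|g\|^2=\int_0^\infty g^\flat(s)^2e^{\sqrt s}\,ds,\qquad
\wt{g^\flat}(z)=\int_0^1u^{z-1/2}g(u)\,du .
\]
With $\kappa=am^\flat$ and $b=j+1/2$, we have $\Delta=1-\wt\kappa$ and
$\Delta(b)=\theta_j$. Define
\[
Y_j(t)=e^{-bt}\sum_{k\le e^t}k^jX_k=e^{t/2}A_j(e^t),\qquad
Z_j(t)=e^{-bt}\sum_{k\le e^t}k^j\eps_k .
\]
Then $|Y_j(t)|\le e^{t/2}$, and $\E[Z_j(t)^4]\le C$ by the Azuma--Hoeffding inequality. A
change of variables gives
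\begin{equation}\label{CHANGE}
e^{t/2}\int_0^1g(u)A_j(ue^t)\,du=(g^\flat*Y_j)(t).
\end{equation}
We define $\xi_j$ and $D_j$ through the Volterra equation
\begin{equation}\label{VOLT}
Y_j-\kappa*Y_j=\xi_j=Z_j+D_j .
\end{equation}
The index $j$ is omitted when it is fixed.

\subsection{The discretization error}

\begin{lemma}\label{L-DISC}
There is $0<\delta<1/4$ such that, for all $k\ge1$ and $t\ge0$,
\[
\E[d_k^2]\le Ck^{-2\delta}\qquad\text{and}\qquad\E[D_j(t)^2]\le Ce^{-2\delta t}.
\]
\end{lemma}

\begin{proof}
Let $\pi_{kl}=\dP(\lceil kU_k\rceil=l)$, so that $\sum_l\pi_{kl}^2\le\|m\|_{L^2}^2/k$.
Inserting $X_l=\eps_l+d_l$ in \eqref{DRIFT}, we get
\begin{equation}\label{RECD}
\|d_{k+1}\|_{L^2(\dP)}\le Ck^{-1/2}+|a|\sum_{l\le k}\pi_{kl}\|d_l\|_{L^2(\dP)} .
\end{equation}
For $\delta$ small, $\gamma=\sup_{\cK}2^\delta|a|\int_0^1u^{-\delta}m(u)\,du<1$. Since
$|a|\sum_l\pi_{kl}l^{-\delta}\le\gamma(k+1)^{-\delta}$, the first bound follows by
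induction. It implies that, for every deterministic $w\in\dR^N$ with Euclidean norm $|w|$,
\begin{equation}\label{LINX}
\Big\|\sum_{k\le N}w_kX_k\Big\|_{L^2(\dP)}
\le|w|+|w|\Big(\sum_{k\le N}\E[d_k^2]\Big)^{1/2}\le CN^{1/2-\delta}|w| .
\end{equation}

We turn to $D_0$. Let $x=e^t$ and $N=\lfloor x\rfloor$. By \eqref{DRIFT} and \eqref{CHANGE},
\begin{equation}\label{DZERO}
\sqrt x\,D_0(t)=a\int_0^1m(u)\Big(\sum_{k\le x}X_{\lceil ku\rceil}
-\frac{S_{\lfloor ux\rfloor}}u\Big)du+O(1).
\end{equation}
Let $\psi(y)=y-\lfloor y\rfloor-1/2$. If $l\le ux$, the number of $k\le x$ with
$\lceil ku\rceil=l$ equals $1/u-\psi(l/u)+\psi((l-1)/u)$. At most $2\min(x,1/u)$ values of
$k$ remain. After summation by parts, the bracket in \eqref{DZERO} becomes
\[
\sum_{l\le ux}(X_{l+1}-X_l)\psi(l/u)+O\big(\min(x,1/u)\big).
\]
H\"older's inequality then gives
\begin{equation}\label{DBETA}
\sqrt x\,D_0(t)=a\sum_{l\le N}\beta_l(X_{l+1}-X_l)+O(x^{1/r}),\qquad
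\beta_l=\int_{l/x}^1m(u)\psi(l/u)\,du .
\end{equation}

We claim that $|\beta|\le C\log^2(2N)$. Expand
$\psi(y)=-\sum_{k\ge1}\sin(2\pi ky)/(\pi k)$. For fixed $k$, the functions $\sin(2\pi kly)$,
$l\ge1$, are orthogonal in $L^2(0,1)$, and the part of the series with $k>N$ has norm
$O(N^{-1/2})$. Hence, for all $w\in\dR^N$,
\[
\Big\|\sum_{l\le N}w_l\psi(l\,\cdot)\Big\|_{L^2(0,1)}\le C\log(2N)|w| .
\]
Splitting partial sums into dyadic blocks, as in the Rademacher--Menshov inequality, we find
that the periodic function $\psi^*(y)=\max_{k\le N}|\sum_{l\le k}w_l\psi(ly)|$ has norm at
most $C\log^2(2N)|w|$ in $L^2(0,1)$. Therefore
\[
\Big|\sum_{l\le N}w_l\beta_l\Big|\le\int_0^1m(u)\psi^*(1/u)\,du
\le\|m\|_{L^2}\Big(\int_1^\infty\frac{\psi^*(y)^2}{y^2}\,dy\Big)^{1/2}
\le C\log^2(2N)|w| ,
\]
which proves the claim. With \eqref{LINX} and \eqref{DBETA}, this gives the bound on $D_0$
after decreasing $\delta$, because $1/r<1/2$.

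Finally, let $e_b(t)=e^{-bt}$. Since $e_b=e_{1/2}-je_b*e_{1/2}$, the map
$F\mapsto F-je_b*F$ sends $Y_0$ to $Y_j$ and $Z_0$ to $Z_j$. Thus $D_j=D_0-je_b*D_0$, and
Minkowski's inequality concludes the proof.
\end{proof}

In the setting of Remark~\ref{R-ROB}, a term $O(k^{-1/2-\epsilon})$ is added to
\eqref{DRIFT}. It is absorbed in \eqref{RECD} and adds $O(x^{1/2-\epsilon})$ to
\eqref{DZERO}, so the lemma still holds. The proofs of Theorems~\ref{T-AS} and~\ref{T-AN}
use \eqref{DRIFT} nowhere else.

The lemma implies that $\E[\xi(t)^2]\le C$, so $\wt\xi$ is almost surely analytic on
$\re z>0$. For each $z$ in this half-plane, we have in $L^2(\dP)$
\begin{equation}\label{ZLAP}
\wt Z(z)=\frac1{z+b}\sum_{k\ge1}k^{-1/2-z}\eps_k .
\end{equation}
Together with Plancherel's identity, this yields, for $1/T\le\sigma\le2/T$,
\begin{equation}\label{PLANCH}
\E|\wt Z(\sigma+\ii\omega)|^2\le\frac{CT}{1+\omega^2},\qquad
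\E\int_{\dR}|\wt D(\sigma+\ii\omega)|^2d\omega\le C,\qquad
\E\int_{\dR}|\wt\xi(\sigma+\ii\omega)|^2d\omega\le CT .
\end{equation}

\subsection{The score martingale}

The martingale $M_n=(M_{n,0},\dots,M_{n,J})$ of Theorem~\ref{T-LAN} is given by
\[
M_{n,j}=\sum_{k=1}^n\frac{\zeta_{k,j}\,\eps_k}{\sqrt k},\qquad
\zeta_{k,j}=k^{-j-1/2}\sum_{l<k}l^j\eps_l .
\]

\begin{lemma}\label{L-MART}
We have $\E[M_{n,j}^2]\le CT$ and
\begin{equation}\label{ENERGY}
(2j+1)\|\xi_j\|_T^2=T+2M_{n,j}+O_1(1).
\end{equation}
The predictable and the optional quadratic covariations of $M_{n,i}$ and $M_{n,j}$ are both
equal to $TH_{ij}+O_1(\sqrt T)$. Moreover, $M_n/\sqrt T\liml\cN(0,H)$ locally uniformly.
\end{lemma}

\begin{proof}
The variable $\zeta_{k,j}$ is the left limit of $Z_j$ at $\log k$. Its fourth moment is
therefore bounded, which gives the first assertion. Between its jumps, $Z_iZ_j$ decays at
exponential rate $i+j+1$. Its jump at $\log k$ is
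$(\zeta_{k,i}+\zeta_{k,j})\eps_k/\sqrt k+\eps_k^2/k$. Consequently,
\begin{align*}
(i+j+1)\langle Z_i,Z_j\rangle_T
&=M_{n,i}+M_{n,j}+\sum_{k\le n}\frac{\eps_k^2}k-Z_i(T)Z_j(T)\\
&=T+M_{n,i}+M_{n,j}+O_1(1),
\end{align*}
where we used $|\eps_k^2-1|\le3|d_k|$ and Lemma~\ref{L-DISC}. That lemma also gives
$\|\xi_j\|_T^2=\|Z_j\|_T^2+O_1(1)$, whence \eqref{ENERGY}.

The integral of $Z_iZ_j$ over $[\log(k-1),\log k]$ is
$\zeta_{k,i}\zeta_{k,j}(1/k+O(1/k^2))$. Hence
\[
\sum_{k\le n}\frac{\zeta_{k,i}\zeta_{k,j}}k=TH_{ij}+O_1(\sqrt T).
\]
By Lemma~\ref{L-DISC} and the Cauchy--Schwarz inequality, inserting the factor $1-d_k^2$ or
$\eps_k^2$ changes this sum by $O_1(1)$. This gives both covariations. The fourth moments of
the increments of $M_n/\sqrt T$ add up to $O(T^{-2})$. The central limit theorem for
martingale arrays \cite[Corollary 3.1 and the remarks following it]{HH} thus applies along
any sequence in $\cK$.
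\end{proof}

\subsection{The unstable modes}

\begin{lemma}\label{L-ZEROS}
There are constants $J_0$, $R$ and $c$ such that the following holds for all $(p,m)\in\cK$.
In the half-plane $\re z\ge0$, the function $\Delta$ has at most $J_0$ zeros counted with
multiplicity, their real parts are at most $1/2-c$, and $|\Delta(z)|\ge c$ for $|z|\ge R$.
Moreover, there is a deterministic $\sigma\in[1/T,2/T]$ such that $|\Delta|\ge cT^{-J_0}$ on
the line $\re z=\sigma$.
\end{lemma}

\begin{proof}
Let $0<\eta<1/2-1/r$. By H\"older's inequality, $(p,m)\mapsto e^{\eta s}\kappa(s)$ is
continuous from $\cP$ to $L^1(0,\infty)$. Hence $\Delta$ is analytic on $\re z>1/r-1/2$. On
$\re z\ge-\eta$, it tends to $1$ at infinity and depends continuously on $(p,m)$ in the
uniform norm.

Fix a point of $\cK$, and choose $\eta$ such that its function $\Delta$ does not vanish on
$\re z=-\eta$. For $R$ large and all parameters near this point, $|\Delta|\ge c$ on the part
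of $\{\re z\ge-\eta\}$ outside $\Omega=\{\re z>-\eta,\ |z|<R\}$. By Rouch\'e's theorem, the
number of zeros $z_l$ in $\Omega$ is locally constant. The maximum principle for
$\prod_l(z-z_l)/\Delta(z)$ gives $|\Delta(z)|\ge c\prod_l|z-z_l|$ in $\Omega$. We choose
$\sigma$ at distance at least $c/T$ from every $\re z_l$, and cover $\cK$ by finitely many
such neighborhoods.

The bound on the real parts follows from $|\Delta|\ge1-|a|$ on $\re z\ge1/2$ and
$|\Delta'|\le C$ on $\re z\ge0$.
\end{proof}

From now on, $\sigma$ is given by this lemma, and $\lambda_1,\dots,\lambda_\nu$ are the zeros
of $\Delta$ in $\re z>\sigma$, repeated according to multiplicity. Possibly $\nu=0$. Let
$\mathbb H^2$ be the Hardy space of this half-plane.

\begin{lemma}\label{L-SPLIT}
Assume that $\wt F=\Psi/\Delta$ for $\re z$ large, with $\Psi\in\mathbb H^2$. Let $F^1(t)$ be
the sum of the residues of $e^{zt}\Psi(z)/\Delta(z)$ in $\re z>\sigma$, and let
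$F^0=F-F^1$. Then
\[
\|F^0\|_T^2\le C\int_{\dR}\Big|\frac{\Psi}{\Delta}(\sigma+\ii\omega)\Big|^2d\omega .
\]
\end{lemma}

\begin{proof}
The Laplace transform $\Pi$ of $F^1$ is the sum of the principal parts of $\Psi/\Delta$.
Thus $\wt{F^0}=\Psi/\Delta-\Pi$ belongs to $\mathbb H^2$. Since $\Pi$ belongs to the Hardy
space of $\re z<\sigma$, it is orthogonal to $\wt{F^0}$ on the line $\re z=\sigma$. The
result follows from the Paley--Wiener theorem and $\sigma T\le2$.
\end{proof}

The next lemma says that the noise excites every unstable mode. For the classical ERW, it
corresponds to the fact that the superdiffusive limit does not vanish.

\begin{lemma}\label{L-ANTI}
The event $\{|\wt\xi(\lambda_l)|\ge T^{-2}\text{ for all }l\le\nu\}$ is likely.
\end{lemma}

\begin{proof}
Let $\lambda$ be one of the $\lambda_l$. Put $\rho=\re\lambda\in(0,1/2)$ and
$N=\lceil T\rceil$. Split the integral defining $\wt D(\lambda)$ at $\log N$. By
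\eqref{ZLAP} and Lemma~\ref{L-DISC}, $(\lambda+b)\wt\xi(\lambda)$ is the sum of an
$\cF_N$-measurable variable, the series $\sum_{k>N}k^{-1/2-\lambda}\eps_k$, and a term
$O_1(N^{-\rho-\delta})$.

Since $\sum_{k>N}k^{-1-2\rho}\ge N^{-2\rho}/4$, either the real or the imaginary parts of
the coefficients of this series have $\ell^2$ norm at least $N^{-\rho}/3$. Taking that part
and dividing by this norm, we obtain a real variable
\[
\Xi+O_1(N^{-\delta}),\qquad \Xi=\Xi_0+\sum_{k>N}c_k\eps_k,
\]
where $\Xi_0$ is $\cF_N$-measurable, $\sum c_k^2=1$ and $|c_k|\le3N^{-1/2}$. If
$|\wt\xi(\lambda)|<T^{-2}$, this variable has modulus at most $CT^{-3/2}$. With
$\tau=N^{-\delta/4}$, Markov's inequality gives
\[
\dP\big(|\wt\xi(\lambda)|<T^{-2}\big)\le\dP(|\Xi|\le\tau)+CN^{-3\delta/4}.
\]
Let $0\le\varphi\le1$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. In
$\E[\varphi(\Xi/\tau)]$, we replace the $\eps_k$, $k>N$, by independent standard Gaussian
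variables by Lindeberg's method. More precisely, we truncate the series, replace its terms
from the last to the first, and let the truncation go to infinity. Taylor's formula bounds
the cost of the $k$-th replacement by $C\tau^{-2}c_k^2\E[d_k^2]+C\tau^{-3}|c_k|^3$. The
resulting series is standard Gaussian and independent of $\Xi_0$. Hence
\[
\dP(|\Xi|\le\tau)\le C\big(\tau+\tau^{-2}N^{-2\delta}+\tau^{-3}N^{-1/2}\big)\le CT^{-c}.
\qedhere
\]
\end{proof}

\section*{Appendix B. Proofs of the main results}
\setcounter{section}{2}\setcounter{subsection}{0}
\setcounter{equation}{0}\setcounter{theorem}{0}

\subsection{Expansion of the minimum}

Fix $j$. For $g\in\cG$, define a contrast process and a random norm by
\[
\Gamma_g=\wt{g^\flat}(b)\,Y-g^\flat*Y,\qquad
\|g\|_{\mathrm{emp}}^2=\|\Gamma_g\|_T^2+\|g\|^2 .
\]
By \eqref{CHANGE}, the criterion \eqref{CRIT} is $\Phi_{n,j}(g)=\|Y+\Gamma_g\|_T^2+\|g\|^2$.
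For $g_0=am/\theta_j$, equation \eqref{VOLT} gives
\begin{equation}\label{ORACLE}
Y+\Gamma_{g_0}=\xi/\theta_j,\qquad\|g_0\|\le C .
\end{equation}
The main difficulty is to show that no other $g$ does significantly better, although the
regression is infinite-dimensional and the $\Gamma_g$ may grow exponentially in $T$.

\begin{proposition}\label{P-KEY}
On a likely event, simultaneously for all $g\in\cG$,
\[
|\langle\xi,\Gamma_g\rangle_T|\le T^{1/6}\|g\|_{\mathrm{emp}} .
\]
\end{proposition}

\begin{proof}
We turn the scalar product into a martingale and apply a self-normalized inequality. With
the norm $\|\cdot\|$ as regularizer, an unstable mode could contribute a term of order $T$ to
the logarithmic determinant in that inequality. We therefore first construct a larger
deterministic norm which absorbs these modes.

\medskip\noindent\emph{Step 1. Auxiliary functions.}
For $s\ge0$, let $\phi_g(s)=\int_s^\infty e^{-b(y-s)}g^\flat(y)\,dy$. Then
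$(z-b)\wt\phi_g(z)=\wt{g^\flat}(b)-\wt{g^\flat}(z)$. By the Cauchy--Schwarz inequality, for
each integer $k\ge0$ and for $\re z\ge0$,
\begin{equation}\label{PHIB}
\int_0^\infty s^k\big(|g^\flat(s)|+|\phi_g(s)|\big)ds\le C_k\|g\|,\qquad
|\wt\phi_g(z)|\le\frac{C\|g\|}{1+|z|}.
\end{equation}
Put $Q_g=\phi_g*Y$ and $f_g=\sum_{k\ge0}\kappa^{*k}*\phi_g$. The function $f_g$ is
deterministic. Its series converges in $L^2(e^{-t}dt)$, with norm at most $C\|g\|$, because
$\int_0^\infty e^{-s/2}|\kappa(s)|\,ds=|a|<1$. For $\re z$ large, \eqref{VOLT} gives
\begin{equation}\label{LAPS}
\wt f_g=\frac{\wt\phi_g}\Delta,\qquad
\wt Q_g=\frac{\wt\phi_g\,\wt\xi}\Delta,\qquad
\wt\Gamma_g=\frac{\wt\phi_g\,\Theta}\Delta,\qquad\text{where }\Theta(z)=(z-b)\wt\xi(z).
\end{equation}
The three numerators belong to $\mathbb H^2$ almost surely. Moreover, $Q_g$ is absolutely
continuous, $Q_g(0)=0$, and
\begin{equation}\label{QID}
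Q_g=f_g*\xi,\qquad Q_g'-bQ_g=\Gamma_g .
\end{equation}

\medskip\noindent\emph{Step 2. Comparison with a deterministic norm.}
We show that there is a constant $K$ such that, on a likely event,
\begin{equation}\label{COMP}
\|f_g\|_T\le T^{K}\|g\|_{\mathrm{emp}}\qquad\text{for all }g\in\cG .
\end{equation}
By Markov's inequality, \eqref{PLANCH} and Lemma~\ref{L-ANTI}, it is likely that, for all
$k\le J_0$ and $l\le\nu$,
\begin{equation}\label{GOOD}
\begin{gathered}
\|\xi\|_T\le T,\qquad\int_{\dR}|\wt\xi(\sigma+\ii\omega)|^2d\omega\le T^2,\\
\int_0^\infty t^ke^{-t/T}|\xi(t)|\,dt\le T^{k+2},\qquad|\wt\xi(\lambda_l)|\ge T^{-2}.
\end{gathered}
\end{equation}
We work on this event. Lemmas~\ref{L-ZEROS} and~\ref{L-SPLIT}, with \eqref{PHIB}, give
\begin{equation}\label{PARTS}
\|f_g^0\|_T+\|\Gamma_g^0\|_T\le T^C\|g\|,\qquad\text{hence}\qquad
\|\Gamma_g^1\|_T\le T^C\|g\|_{\mathrm{emp}} .
\end{equation}
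If $\nu=0$, this proves \eqref{COMP}. Otherwise, let $P$ be the polynomial of degree less
than $\nu$ interpolating $1/\Theta$ at $\lambda_1,\dots,\lambda_\nu$, with multiplicities.
Then $(P\Theta-1)\wt\phi_g/\Delta$ has no pole in $\re z>\sigma$, so that
\begin{equation}\label{INVERT}
f_g^1=P(d/dt)\,\Gamma_g^1 .
\end{equation}

By \eqref{GOOD}, $\Theta$ and its first $J_0$ derivatives are bounded by $T^C$ on the convex
set $\{\re z\ge\sigma,\ |z|\le R\}$. By the Hermite--Genocchi formula, so are its divided
differences at the $\lambda_l$. Furthermore, $|\Theta(\lambda_l)|\ge cT^{-2}$, since
$\re\lambda_l\le b-c$. Leibniz's rule reads
\[
\sum_{l=1}^k(1/\Theta)[\lambda_1,\dots,\lambda_l]\ \Theta[\lambda_l,\dots,\lambda_k]=0,
\qquad 2\le k\le\nu .
\]
By induction, all the $(1/\Theta)[\lambda_1,\dots,\lambda_k]$ are bounded by $T^C$. By
Newton's formula, so are the coefficients of $P$.

Next, every solution of $\prod_{l\le\nu}(d/dt-\lambda_l)F=0$ satisfies
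\[
\|F^{(k)}\|_{L^2[t,t+1]}\le C\|F\|_{L^2[t,t+1]},\qquad k<\nu .
\]
Indeed, we may take $t=0$ by translation. The ratio of the two norms is then a continuous
function of the roots, which satisfy $|\lambda_l|\le R$, and of the initial data, which may
be taken on the unit sphere. Applying this to $F=\Gamma_g^1$ in \eqref{INVERT}, we get
$\|f_g^1\|_T\le T^C\|\Gamma_g^1\|_T$. Together with \eqref{PARTS}, this proves
\eqref{COMP}.

\medskip\noindent\emph{Step 3. Reduction to a martingale.}
Let $T'=T-(\log T)^2$ and $n'=\lfloor e^{T'}\rfloor$. By \eqref{QID},
$(e^{-bt}Q_g)'=e^{-bt}\Gamma_g$. The definition of $Z$ thus gives
\begin{equation}\label{IBP}
\int_0^{T'}Z\,\Gamma_g\,dt=Z(T')Q_g(T')-\mathcal M(g),\qquad
\mathcal M(g)=\sum_{k\le n'}\frac{Q_g(\log k)}{\sqrt k}\,\eps_k .
\end{equation}
Note that $Q_g(\log k)$ is $\cF_{k-1}$-measurable. Set
\[
V(g)=\sum_{k\le n'}\frac{Q_g(\log k)^2}k .
\]
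On the event \eqref{GOOD}, it follows from \eqref{QID} and \eqref{COMP} that
\begin{equation}\label{QSUP}
\sup_{t\le T}|Q_g(t)|\le T\|f_g\|_T\le T^{K+1}\|g\|_{\mathrm{emp}} .
\end{equation}
Solving the differential equation in \eqref{QID} backwards, we have
\[
Q_g(t)=e^{-b(T-t)}Q_g(T)-\int_t^Te^{-b(s-t)}\Gamma_g(s)\,ds .
\]
For $t\le T'$, the factor $e^{-b(T-t)}$ decays faster than any power of $T$. Therefore
\[
Q_g(t)^2\le T^{-1}\|g\|_{\mathrm{emp}}^2+4\int_t^Te^{-b(s-t)}\Gamma_g(s)^2\,ds,
\qquad t\le T' .
\]
Since $\sum_{k\le e^s}k^{b-1}\le Ce^{bs}$, we conclude that
\begin{equation}\label{VB}
Q_g(T')^2+V(g)\le C\|g\|_{\mathrm{emp}}^2 .
\end{equation}
By Markov's inequality, it is likely that
$|Z(T')|+\|Z\|_{L^2[T',T]}+\|D\|_T\le T^{1/8}$. Hence, on a likely event and for all $g$,
\begin{equation}\label{REDUC}
|\langle\xi,\Gamma_g\rangle_T|\le|\mathcal M(g)|+CT^{1/8}\|g\|_{\mathrm{emp}} .
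\end{equation}

\medskip\noindent\emph{Step 4. Self-normalization.}
Equip $\cG$ with the equivalent deterministic Hilbert norm
\[
\|g\|_*^2=\|g\|^2+T^{-2K}\|f_g\|_T^2 .
\]
Let $x_k$ represent the functional $g\mapsto Q_g(\log k)/\sqrt k$ for this norm. The
operator $\mathbf V=\sum_{k\le n'}x_k\otimes x_k$ then represents the quadratic form $V$.
The $x_k$ are predictable. As there are finitely many trajectories of length $n$, they lie
in a deterministic finite-dimensional subspace. By Hoeffding's lemma,
$\E[e^{y\eps_k}\mid\cF_{k-1}]\le e^{y^2/2}$ for all real $y$. Under these conditions,
\cite[Theorem 1]{APS} states that, with probability at least $1-1/T$,
\[
\Big\|(I+\mathbf V)^{-1/2}\sum_{k\le n'}x_k\eps_k\Big\|_*^2
\le\log\det(I+\mathbf V)+2\log T .
\]
By \eqref{COMP} and \eqref{VB}, $\|g\|_*^2+V(g)\le C\|g\|_{\mathrm{emp}}^2$. Thus, on a
likely event and for all $g$,
\begin{equation}\label{SELF}
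\mathcal M(g)^2\le C\|g\|_{\mathrm{emp}}^2\big(\log\det(I+\mathbf V)+\log T\big).
\end{equation}
Moreover, the first inequality in \eqref{QSUP} shows that all the eigenvalues of
$\mathbf V$ are at most $T^C$ on the event \eqref{GOOD}.

\medskip\noindent\emph{Step 5. The determinant.}
Let $\cG'$ be the set of $g\in\cG$ such that $\wt\phi_g$ vanishes at
$\lambda_1,\dots,\lambda_\nu$, with multiplicities, and at the points
$\sigma+\ii lT^{-1/20}$ for all integers $|l|\le2T^{3/10}$. This is a deterministic closed
subspace of codimension at most $CT^{3/10}$. Let $(g_l)_{l\ge1}$ be an orthonormal basis of
$\cG'$ for $\|\cdot\|$. We separate the largest eigenvalues from the others, as is usual for
such determinants \cite{VKP}. Since $\|\cdot\|\le\|\cdot\|_*$, the min-max principle gives,
on the event \eqref{GOOD},
\begin{equation}\label{DET}
\log\det(I+\mathbf V)\le CT^{3/10}\log T+\sum_lV(g_l).
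\end{equation}

Let $\varrho(t)=(\sum_lQ_{g_l}(t)^2)^{1/2}$, which is the norm of the functional
$g\mapsto Q_g(t)$ on $\cG'$. By \eqref{PHIB}, \eqref{QID} and $|Y(t)|\le e^{t/2}$, we have
$|Q_g'(t)|\le Ce^{t/2}\|g\|$. Hence $\varrho$ varies by at most $Ck^{-1/2}$ on
$[\log k,\log(k+1)]$, and
\begin{equation}\label{TRACE}
\sum_lV(g_l)=\sum_{k\le n'}\frac{\varrho(\log k)^2}k\le C+C\sum_l\|Q_{g_l}\|_T^2 .
\end{equation}

By \eqref{PHIB}, the $k$-th derivative of $\omega\mapsto\wt\phi_g(\sigma+\ii\omega)$ is
bounded by $C_k\|g\|$. For $g\in\cG'$, this function vanishes on a grid of mesh $T^{-1/20}$
in $[-2T^{1/4},2T^{1/4}]$. Applying the remainder formula for interpolation at $k$
neighboring grid points to its real and imaginary parts, we see that it is bounded by
$C_kT^{-k/20}\|g\|$ for $|\omega|\le T^{1/4}$. Consequently, for each fixed $k$,
\[
\sum_l|\wt\phi_{g_l}(\sigma+\ii\omega)|^2\le
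\begin{cases}
C_kT^{-k/10}&\text{if }|\omega|\le T^{1/4},\\
C\omega^{-2}&\text{if }|\omega|>T^{1/4}.
\end{cases}
\]
For $g\in\cG'$, we have $Q_g^1=0$. Take $k=10(2J_0+1)$. Then Lemmas~\ref{L-ZEROS}
and~\ref{L-SPLIT} and the bounds \eqref{PLANCH} give
\[
\E\sum_l\|Q_{g_l}\|_T^2\le CT^{2J_0+1-k/10}
+C\int_{|\omega|>T^{1/4}}\frac{\E|\wt\xi(\sigma+\ii\omega)|^2}{\omega^2}\,d\omega
\le CT^{1/4}.
\]
By \eqref{DET}, \eqref{TRACE} and Markov's inequality, it is likely that
$\log\det(I+\mathbf V)\le CT^{3/10}\log T$. Since $3/20<1/6$, the proposition follows from
\eqref{REDUC} and \eqref{SELF}.
\end{proof}

\begin{proposition}\label{P-EXP}
On a likely event, $|M_{n,j}|\le T^{2/3}$ and
\[
\Big|\frac{\wh\theta_{n,j}}{\theta_j}-1+\frac{M_{n,j}}T\Big|\le CT^{-2/3}.
\]
\end{proposition}

\begin{proof}
By \eqref{ORACLE}, $W_{n,j}\le\theta_j^{-2}\|\xi\|_T^2+C$. Conversely,
$\|g_0+g\|^2\ge\|g\|^2/2-\|g_0\|^2$. On the event of Proposition~\ref{P-KEY}, we therefore
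have, for all $g$,
\[
\Phi_{n,j}(g_0+g)\ge\frac{\|\xi\|_T^2}{\theta_j^2}
-\frac{2T^{1/6}}{\theta_j}\|g\|_{\mathrm{emp}}+\frac12\|g\|_{\mathrm{emp}}^2-C
\ge\frac{\|\xi\|_T^2}{\theta_j^2}-CT^{1/3}.
\]
By Lemma~\ref{L-MART} and Markov's inequality, it is thus likely that
$|M_{n,j}|\le T^{2/3}$ and
\[
\big|(2j+1)\theta_j^2W_{n,j}-T-2M_{n,j}\big|\le CT^{1/3}.
\]
It remains to expand the square root in \eqref{THETAHAT}.
\end{proof}

\subsection{Almost sure convergence and asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{T-AS}]
Fix $\gamma>1$ and let $n_l=\lceil\exp(\gamma^l)\rceil$. Along $(n_l)$, the exceptional
probabilities in Proposition~\ref{P-EXP} are summable. By the Borel--Cantelli lemma,
$(2j+1)\theta_j^2W_{n,j}/\log n$ tends to $1$ almost surely along this subsequence. Now
$W_{n,j}$ is nondecreasing in $n$, being a minimum of nondecreasing quantities. Hence all
limit points of the full sequence lie in $[1/\gamma,\gamma]$ almost surely. Letting $\gamma$
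decrease to $1$ along a sequence proves that $\wh\theta_{n,j}\to\theta_j$.

It follows that the criterion \eqref{MUHAT} tends to zero almost surely at the true recall
law, and hence also at $\wh\mu_n$. If $a\ne0$, every moment of $\wh\mu_n$ therefore converges
to the corresponding moment of $m$. On $[0,1]$, this implies weak convergence. The limiting
distribution function is continuous, so the distribution functions converge uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-AN}]
By Proposition~\ref{P-EXP}, the left-hand side of \eqref{ANT} equals
$-M_n/\sqrt T+O(T^{-1/6})$ on a likely event. Lemma~\ref{L-MART} gives \eqref{ANT}, locally
uniformly. Finally, \eqref{ANP} follows from
$(\wh p_n-p)/(1-p)=1-\wh\theta_{n,0}/\theta_0$.
\end{proof}

\subsection{Local asymptotic normality and efficiency}

\begin{proof}[Proof of Theorem~\ref{T-LAN}]
Here $(p,m)$ is fixed. We look for perturbations of $am$ that change the drift $d_k$ by
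approximately $\zeta_{k,i}/\sqrt k$. They must be bounded, to preserve positivity, and they
must leave the unstable zeros of $\Delta$ in place.

\medskip\noindent\emph{Step 1. The perturbations.}
Let $\mathcal E$ be the real span of the real and imaginary parts of the functions
$u^{\lambda-1/2}(\log u)^k$, where $\lambda$ is a zero of $\Delta$ with $\re\lambda\ge0$ and
$k$ is smaller than its multiplicity. It is a finite-dimensional space of real analytic
functions contained in the dual of $L^r$. A nonzero element of $\mathcal E$ cannot vanish
identically on $(1/2,1)$. Hence there is a finite-dimensional subspace of
$C_c^\infty(1/2,1)$ which is mapped bijectively, by integration, onto the dual of
$\mathcal E$.

Let $0\le\chi\le1$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. We can
choose $\varphi_n\to0$ in the above subspace such that
\[
g_n(u)=a\,m(u)\chi(u\log T)+\varphi_n(u)
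\]
has the same integral as $am$ against every element of $\mathcal E$. Then $g_n\to am$ in
$L^r$. The Laplace transform $E_n$ of $g_n^\flat-\kappa$ therefore tends to zero uniformly
on a half-plane $\re z\ge-\eta$ with $\eta>0$. It vanishes, with multiplicities, at all the
zeros of $\Delta$ in $\re z\ge0$. The maximum principle on small discs around these zeros
gives
\begin{equation}\label{RATIO}
\lim_{n\to\infty}\ \sup_{\re z\ge0}|E_n(z)/\Delta(z)|=0 .
\end{equation}

For $0\le i\le J$ and $0\le y\le1$, set
\[
v_{n,i}(y)=y^i\Big(1-\int_y^1\frac{g_n(u)}{u^{i+1}}\,du\Big).
\]
Since $g_n$ vanishes on $(0,1/\log T)$, the uniform norm and the total variation of
$v_{n,i}$ are $O((\log T)^{J+1})$. Define $a_{n,h}=2p_{n,h}-1$ and $m_{n,h}$ by
\[
a_{n,h}\,m_{n,h}=am+\frac1{\sqrt T}\sum_{i=0}^Jh_iv_{n,i},\qquad\int_0^1m_{n,h}(u)\,du=1 .
\]
As $a\ne0$ and $m$ is bounded away from zero, $(p_{n,h},m_{n,h})$ belongs to $\cP$ for $n$
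large, and it converges to $(p,m)$. If $m=1$, each $C^k$ norm of $v_{n,i}$ is bounded by a
power of $\log T$, so $m_{n,h}\to1$ in $C^k[0,1]$. By Fubini's theorem,
\[
\int_0^1y^jv_{n,i}(y)\,dy=\frac1{i+j+1}\Big(1-\int_0^1u^jg_n(u)\,du\Big)
\longrightarrow\theta_jH_{ij},
\]
which proves \eqref{LOCAL}.

\medskip\noindent\emph{Step 2. The change of drift.}
Under $(p_{n,h},m_{n,h})$, the conditional mean of $X_k$, for $k\ge2$, is
\[
d_k+\frac1{\sqrt T}\sum_{i=0}^Jh_i\,\dot d_{k,i},\qquad\text{where }
\dot d_{k,i}=\int_0^1v_{n,i}(u)X_{\lceil(k-1)u\rceil}\,du .
\]
We claim that, under $(p,m)$,
\begin{equation}\label{SCORE}
\sum_{k=2}^n\E\Big[\Big(\dot d_{k,i}-\frac{\zeta_{k,i}}{\sqrt k}\Big)^2\Big]=o(T).
\end{equation}
By the definition of $v_{n,i}$, \eqref{CHANGE} and \eqref{VOLT}, we have for $x\ge1$
\begin{align}
\frac1x\sum_{l\le x}v_{n,i}(l/x)X_l&=A_i(x)-\int_0^1g_n(u)A_i(ux)\,du\notag\\
&=x^{-1/2}\big(Z_i+D_i-(g_n^\flat-\kappa)*Y_i\big)(\log x).\label{FILTER}
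\end{align}
The Laplace transform of $(g_n^\flat-\kappa)*Y_i$ is $E_n\wt\xi_i/\Delta$, which has no pole
in $\re z>0$. Lemma~\ref{L-SPLIT}, \eqref{PLANCH} and \eqref{RATIO} give
$\E\|(g_n^\flat-\kappa)*Y_i\|_T^2=o(T)$. Also $\E\|D_i\|_T^2\le C$.

Now let $k-1\le x<k$. For $l\le k-1$, the point $l/x$ lies between $(l-1)/(k-1)$ and
$l/(k-1)$. By the bounds on $v_{n,i}$ and its variation, the left-hand side of
\eqref{FILTER} is therefore $\dot d_{k,i}+O((\log T)^{J+1}/k)$. In addition,
$x^{-1/2}Z_i(\log x)=(k/x)^{i+1}\zeta_{k,i}/\sqrt k$. Integrating the squared differences
over $1\le x\le n$ proves \eqref{SCORE}.

\medskip\noindent\emph{Step 3. The likelihood ratio.}
Given the past, the probability of the observed step $X_k$ is $(1+d_kX_k)/2$. Since
$X_k/(1+d_kX_k)=\eps_k/(1-d_k^2)$, the likelihood ratio in \eqref{LAN} equals
$\prod_{k=2}^n(1+y_k)$, where
\[
y_k=\frac{\eps_k}{\sqrt T\,(1-d_k^2)}\sum_{i=0}^Jh_i\,\dot d_{k,i}.
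\]
As $|d_k|\le|a|<1$ for $k\ge2$, we have $\max_k|y_k|\le C(\log T)^{J+1}/\sqrt T$. Let
$y_k^0=h^\top(M_k-M_{k-1})/\sqrt T$. By \eqref{SCORE} and Lemma~\ref{L-DISC},
\[
\sum_{k=2}^n\E[(y_k-y_k^0)^2]
\le o(1)+\frac CT\sum_{i=0}^J\sum_{k=2}^n\frac{\E[\zeta_{k,i}^2d_k^4]}k=o(1).
\]
The $y_k-y_k^0$ are martingale differences. Hence, by Lemma~\ref{L-MART},
\[
\sum_{k=2}^ny_k=\frac{h^\top M_n}{\sqrt T}+o_{\dP}(1),\qquad
\sum_{k=2}^ny_k^2=h^\top Hh+o_{\dP}(1).
\]
Expanding $\log(1+y_k)$ to second order proves \eqref{LAN}.

\medskip\noindent\emph{Step 4. The lower bound.}
We use the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW}. It states that if an
experiment is locally asymptotically normal with invertible information matrix $H$, and the
rescaled parameter of interest converges to $Gh$ for some matrix $G$, then the local minimax
risk is at least $\int\ell\,d\cN(0,GH^{-1}G^\top)$. By \eqref{LOCAL},
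$G=-\operatorname{diag}(\theta)H$, so that $GH^{-1}G^\top=\Sigma$. This is \eqref{LAM}. For
each $h$, the sequence $(p_{n,h},m_{n,h})$ and its limit form a compact subset of $\cP$.
Theorem~\ref{T-AN} therefore gives equality for $\wh\theta_n$. The optimal variance for
$p=1-\theta_0/2$ is $\Sigma_{00}/4=(1-p)^2$.
\end{proof}

\subsection{Confidence intervals and statistical tests}

\begin{proof}[Proof of Theorem~\ref{T-CI}]
The first assertion follows from \eqref{ANP} and Slutsky's lemma. By Theorem~\ref{T-AS},
$\wh\Sigma_n\to\Sigma$ almost surely, and the $j$-th coordinate of $\Lambda_n$ converges
almost surely to
\[
a\Big(1-(j+1)\int_0^1u^jm(u)\,du\Big).
\]
The matrix $B$ has rank $J$ and $\Sigma$ is positive definite, so $B\Sigma B^\top$ is
positive definite. If $m=1$, the above limits vanish and Theorem~\ref{T-AN} gives
$\sqrt T\Lambda_n\liml\cN(0,B\Sigma B^\top)$, whence the chi-square limit. Under the stated
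alternative, one of these limits is nonzero, and the statistic tends to infinity.
\end{proof}

\end{document}
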